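# A Short Convergence Proof for an Adaptive Finite Element Method for Distributed Control Problems with Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Gaevskaya, Hoppe, Iliash and Kieweg for a control constrained Poisson problem in a polygon, discretized by P1 states and elementwise constant controls. We assume nested, shape-regular triangulations, marking by bulk criteria, and data oscillations that decrease by a fixed factor in every step. The errors in the state, co-state, control and co-control are then square summable, and in fact decay geometrically. The proof never compares two discrete solutions. It follows one monotone quantity, built from the exact solution, which contracts in all but a bounded number of steps. It needs no quasi-orthogonality, elliptic regularity, fine initial mesh or interior nodes. If marked elements do receive interior nodes, we also obtain an asymptotic one-step error reduction up to data terms, without non-degeneracy assumptions. With a single interior node, these data terms include a higher-order term that is absent from the original statement.

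**Mathematics Subject Classification (2020).** Primary 65N30; Secondary 49M25, 65N50.

**Keywords.** Optimal control, control constraints, adaptive finite elements, linear convergence, error reduction.

## 1. Introduction

This paper concerns the convergence of adaptive finite elements for an elliptic control problem with a pointwise bound on the control. Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain, and let $f,y^d\in L^2(\Omega)$, $\psi\in H^1(\Omega)$ and $\alpha>0$. The problem is

$$
\begin{aligned}
&\text{minimize } \tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u\|_0^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
&\text{subject to } -\Delta y=f+u,\qquad u\le\psi\ \text{ a.e. in }\Omega .
\end{aligned}\tag{1.1}
$$

We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$. The space $H_0^1(\Omega)$ carries the inner product $a(v,w):=(\nabla v,\nabla w)_0$ and the norm $|\cdot|_1$. A second subscript indicates a subdomain. Define $S:L^2(\Omega)\to H_0^1(\Omega)$ by $a(Sg,v)=(g,v)_0$ for all $v\in H_0^1(\Omega)$, and put $\Pi(s,c):=\min(s/\alpha,c)$. Problem (1.1) has a unique solution (cf. [16]). Together with the co-state $p$ and the co-control $\sigma$, it is characterized by

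$$
y=S(f+u),\qquad p=S(y^d-y),\qquad u=\Pi(p,\psi),\qquad \sigma=p-\alpha u. \tag{1.2}
$$

The last two relations are the pointwise form of $\alpha u=p-\sigma$, $\sigma\ge0$, $u\le\psi$, $(\sigma,\psi-u)_0=0$.

Approximations $z_\ell=(y_\ell,p_\ell,u_\ell,\sigma_\ell)$ of $z=(y,p,u,\sigma)$ are produced by the loop

$$
\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}. \tag{1.3}
$$

For the Poisson equation, the convergence theory of (1.3) goes back to [5, 17, 4]. For (1.1), a residual estimator was analyzed in [13]. The convergence theorem of Gaevskaya, Hoppe, Iliash and Kieweg [9, Theorem 5.3] asserts that

$$
\sum_{\ell=0}^\infty\Big(|y-y_\ell|_1^2+|p-p_\ell|_1^2+\|u-u_\ell\|_0^2+\|\sigma-\sigma_\ell\|_0^2\Big)\le\Lambda . \tag{1.4}
$$

It assumes $H^{1+\gamma}$-regularity, interior nodes in marked elements, and the reduction of both the data oscillations and a mesh-weighted norm of $\nabla p$. Its proof rests on quasi-orthogonality relations between $z_\ell$ and $z_{\ell+1}$.

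Later work includes a convergence analysis with marking for oscillations [1] and convergence without a rate for a large class of control problems [14]. Gong and Yan [12] proved a contraction for the variational discretization on a sufficiently fine initial mesh. In the general theory [3], geometric decay is deduced from estimator reduction and quasi-orthogonality. For compact perturbations, the latter is obtained in [7, 2] by first proving plain convergence, and it holds beyond an index that depends on the mesh sequence. A relaxed version with uniform constants is due to Feischl [6], with simpler proofs and nonlinear extensions in [10, 8].

We prove (1.4) by a more direct route. For the method of [9], and assuming of its additional hypotheses only the reduction of the oscillations, we show that the terms in (1.4) decay geometrically. The argument uses the Ritz projections $R_\ell$ of the *exact* state and co-state, for which the Pythagoras theorem holds exactly. The coupling of the equations enters through the operators $(R_{\ell+1}-R_\ell)S$. Since $S$ is compact, Bessel's inequality shows that only boundedly many of them can be large, whether or not the mesh size tends to zero. This replaces quasi-orthogonality and the preliminary proof of plain convergence. The discrete solution $z_{\ell+1}$ does not enter the analysis of step $\ell$.

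Several ingredients are known. The reduction to Poisson problems by monotonicity is that of [15], and comparison with Poisson problems also underlies [12]. The two bounds of Lemma 4.1 correspond to results in [13] and [11], and are proved here by one argument. Testing jumps with functions from the refined space comes from [5, 17], and the use of a decreasing mesh-size weight from [4]. Compactness as a substitute for a fine mesh appears in [7, 2]. What we add is the counting argument of Lemma 5.1 and its combination with the quantity (4.1).

Sections 2 and 3 describe the discretization and the loop. Section 4 contains the a posteriori estimates, and Section 5 the convergence theorem. Section 6, which is not needed for (1.4), treats error reduction. There we recover the one-step estimate of [9, Theorem 6.4] when marked elements receive enough interior nodes. With a single interior node we obtain it only with an additional term (see Remark 6.4).

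## 2. The discrete problem

Let $\mathcal T_\ell$, $\ell\ge0$, be nested, conforming and uniformly shape-regular triangulations of $\Omega$, and let $\mathcal E_\ell$ be the set of interior edges of $\mathcal T_\ell$. We denote diameters by $h_T$ and $h_E$ and areas by $|T|$, so that $h_T^2$ and $|T|$ are comparable. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $\Omega$, $\alpha$, the shape regularity, and the parameters $\Theta_1,\Theta_2,\rho_2$ of Section 3.

Let $V_\ell\subset H_0^1(\Omega)$ be the P1 space and $R_\ell$ the $a$-orthogonal projection onto it. Let $W_\ell$ be the space of elementwise constants and $M_\ell$ the $L^2$-orthogonal projection onto it. Put $S_\ell:=R_\ell S$ and $\psi_\ell:=M_\ell\psi$. The discrete problem minimizes the functional in (1.1) over $(y_\ell,u_\ell)\in V_\ell\times W_\ell$, subject to $y_\ell=S_\ell(f+u_\ell)$ and $u_\ell\le\psi_\ell$. Its optimality system is

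$$
y_\ell=S_\ell(f+u_\ell),\quad p_\ell=S_\ell(y^d-y_\ell),\quad u_\ell=\Pi(M_\ell p_\ell,\psi_\ell),\quad \sigma_\ell=M_\ell p_\ell-\alpha u_\ell . \tag{2.1}
$$

We measure the error by

$$
e_\ell^2:=|y-y_\ell|_1^2+|p-p_\ell|_1^2+\|u-u_\ell\|_0^2+\|\sigma-\sigma_\ell\|_0^2 .
$$

Four elementary facts will be used. First, for $A=S$ and for $A=S_\ell$ we have $(Ag,g')_0=a(Ag,Ag')$. Hence, by Friedrichs' inequality,

$$
A\text{ is symmetric in }L^2(\Omega),\qquad \|Ag\|_0\lesssim|Ag|_1\lesssim\|g\|_0 . \tag{2.2}
$$

Second, $Q_\ell:=R_{\ell+1}-R_\ell$ is an $a$-orthogonal projection, and

$$
|Q_\ell v|_1^2=|v-R_\ell v|_1^2-|v-R_{\ell+1}v|_1^2,\qquad v\in H_0^1(\Omega). \tag{2.3}
$$

Third, for $T\in\mathcal T_\ell$ and $v\in H^1(\Omega)$,

$$
\|v-M_\ell v\|_{0,T}\lesssim h_T|v|_{1,T},\quad\text{and the reverse bound holds if $v$ is affine on $T$.} \tag{2.4}
$$

Finally, $\Pi$ is Lipschitz continuous. In its first argument it is nondecreasing with Lipschitz constant $1/\alpha$, so that

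$$
\alpha\big(\Pi(s,c)-\Pi(t,c)\big)^2\le(s-t)\big(\Pi(s,c)-\Pi(t,c)\big). \tag{2.5}
$$

## 3. The adaptive algorithm

The step SOLVE computes the solution of (2.1). The step ESTIMATE computes the residuals of [9, 13],

$$
\begin{aligned}
\eta_T^2&:=h_T^2\|f+u_\ell\|_{0,T}^2+h_T^2\|y^d-y_\ell\|_{0,T}^2+\|p_\ell-M_\ell p_\ell\|_{0,T}^2,\\
\eta_E^2&:=h_E\|[\partial_ny_\ell]\|_{0,E}^2+h_E\|[\partial_np_\ell]\|_{0,E}^2,
\end{aligned}\tag{3.1}
$$

where $[\partial_n\,\cdot\,]$ is the jump of the normal derivative. The estimator and the data oscillations are

$$
\begin{aligned}
\eta_\ell^2&:=\sum_{T\in\mathcal T_\ell}\eta_T^2+\sum_{E\in\mathcal E_\ell}\eta_E^2,\\
\operatorname{osc}_\ell^2&:=\sum_{T\in\mathcal T_\ell}h_T^2\Big(\|f-M_\ell f\|_{0,T}^2+\|y^d-M_\ell y^d\|_{0,T}^2+|\psi|_{1,T}^2\Big).
\end{aligned}\tag{3.2}
$$

For fixed $\Theta_1,\Theta_2\in(0,1)$, the step MARK chooses any sets $\mathcal M_\ell^E\subset\mathcal E_\ell$ and $\mathcal M_\ell^T\subset\mathcal T_\ell$ with

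$$
\Theta_1\sum_{E\in\mathcal E_\ell}\eta_E^2\le\sum_{E\in\mathcal M_\ell^E}\eta_E^2,\qquad
\Theta_2\sum_{T\in\mathcal T_\ell}\eta_T^2\le\sum_{T\in\mathcal M_\ell^T}\eta_T^2 . \tag{3.3}
$$

Of the step REFINE we require two properties.

**(R)** Each marked element is divided into triangles of at most half its area, and the midpoint of each marked edge is a vertex of $\mathcal T_{\ell+1}$.

**(O)** There is $\rho_2\in[0,1)$ such that $\operatorname{osc}_{\ell+1}^2\le\rho_2\operatorname{osc}_\ell^2$ for all $\ell$.

The refinement rules of [9] satisfy (R), and (O) is assumption (3.13) of that paper. Any further refinement is allowed.

For $0\le w\in L^1(\Omega)$, put $m_\ell(w):=\sum_{T\in\mathcal T_\ell}|T|\int_Tw\,dx$. In passing to $\mathcal T_{\ell+1}$, the weight $|T|$ increases nowhere and is at least halved on marked elements. Thus

$$
\frac12\sum_{T\in\mathcal M_\ell^T}|T|\int_Tw\,dx\le m_\ell(w)-m_{\ell+1}(w). \tag{3.4}
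$$

## 4. Reliability and discrete efficiency

With $w_*:=(f+u)^2+(y^d-y)^2+|\nabla p|^2$, define

$$
\varepsilon_\ell^2:=|y-R_\ell y|_1^2+|p-R_\ell p|_1^2,\qquad \xi_T^2:=|T|\int_Tw_*\,dx,\qquad \mu_\ell^2(p):=\sum_{T\in\mathcal T_\ell}h_T^2|p|_{1,T}^2 .
$$

The quantity to be contracted is

$$
\Phi_\ell:=\varepsilon_\ell^2+\sum_{T\in\mathcal T_\ell}\xi_T^2+\operatorname{osc}_\ell^2 . \tag{4.1}
$$

It depends on the data and the mesh, but not on the discrete solution.

The only a posteriori result that we quote is the textbook bound for the Poisson equation [18, Section 1.2]. For all $g\in L^2(\Omega)$,

$$
|Sg-S_\ell g|_1^2\lesssim\sum_{T\in\mathcal T_\ell}h_T^2\|g\|_{0,T}^2+\sum_{E\in\mathcal E_\ell}h_E\|[\partial_nS_\ell g]\|_{0,E}^2 . \tag{4.2}
$$

**Lemma 4.1.** *The solutions of (1.2) and (2.1) satisfy*

$$
e_\ell^2\lesssim\eta_\ell^2+\operatorname{osc}_\ell^2, \tag{4.3}
$$

$$
0\le e_\ell^2-\varepsilon_\ell^2\lesssim\|y-R_\ell y\|_0^2+\|p-R_\ell p\|_0^2+\mu_\ell^2(p)+\operatorname{osc}_\ell^2 . \tag{4.4}
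$$

*Proof.* Let $A$ be $S$ or $S_\ell$, and define $r_y,r_p$ by

$$
y-y_\ell=A(u-u_\ell)+r_y,\qquad p-p_\ell=-A(y-y_\ell)+r_p . \tag{4.5}
$$

Suppose that $u-u_\ell=d+r_u$ with $\alpha\|d\|_0^2\le(p-p_\ell,d)_0$, and put $r:=\|r_y\|_0+\|r_p\|_0+\|r_u\|_0$. Inserting (4.5) and using the symmetry of $A$ gives

$$
\alpha\|d\|_0^2\le-\|Ad\|_0^2+(r_p-Ar_y-A^2r_u,\,d)_0 .
$$

Hence $\|d\|_0\lesssim r$, and so $\|u-u_\ell\|_0\lesssim r$. By (4.5) and (2.2), the same bound follows in turn for $|y-y_\ell-r_y|_1$, $\|y-y_\ell\|_0$, $|p-p_\ell-r_p|_1$ and $\|p-p_\ell\|_0$. Moreover,

$$
\sigma-\sigma_\ell+\alpha(u-u_\ell)=(p-p_\ell)+(p_\ell-M_\ell p_\ell)=M_\ell(p-p_\ell)+(p-M_\ell p). \tag{4.6}
$$

Altogether,

$$
\begin{aligned}
&|y-y_\ell-r_y|_1+|p-p_\ell-r_p|_1+\|u-u_\ell\|_0+\|\sigma-\sigma_\ell\|_0\\
&\qquad\lesssim r+\min\big(\|p_\ell-M_\ell p_\ell\|_0,\ \|p-M_\ell p\|_0\big).
\end{aligned}\tag{4.7}
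$$

For (4.3), take $A=S$ and $d=\Pi(p,\psi)-\Pi(p_\ell,\psi)$, which is admissible by (2.5). Then $r_y=(S-S_\ell)(f+u_\ell)$ and $r_p=(S-S_\ell)(y^d-y_\ell)$, so (4.2) gives $|r_y|_1+|r_p|_1\lesssim\eta_\ell$. By (2.4), the remainder $r_u=\Pi(p_\ell,\psi)-\Pi(M_\ell p_\ell,\psi_\ell)$ satisfies $\|r_u\|_0\lesssim\eta_\ell+\operatorname{osc}_\ell$. Now (4.7) yields (4.3).

For (4.4), take $A=S_\ell$ and $d=\Pi(M_\ell p,\psi_\ell)-\Pi(M_\ell p_\ell,\psi_\ell)$. This is admissible because (2.5) and $d\in W_\ell$ give
$$\alpha\|d\|_0^2\le(M_\ell(p-p_\ell),d)_0=(p-p_\ell,d)_0 .$$
Here $r_y=y-R_\ell y$, $r_p=p-R_\ell p$ and $r_u=\Pi(p,\psi)-\Pi(M_\ell p,\psi_\ell)$. By (2.4), $\|r_u\|_0+\|p-M_\ell p\|_0\lesssim\mu_\ell(p)+\operatorname{osc}_\ell$. By the Pythagoras theorem, the squares of the four terms on the left of (4.7) add up to $e_\ell^2-\varepsilon_\ell^2$. ∎

The element residuals are close to the numbers $\xi_T$. Indeed, by (2.4), $\eta_T^2$ is comparable to $|T|\big(\|f+u_\ell\|_{0,T}^2+\|y^d-y_\ell\|_{0,T}^2+|p_\ell|_{1,T}^2\big)$. The triangle inequality therefore gives

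$$
\eta_T^2\lesssim\xi_T^2+|T|e_T^2,\qquad \xi_T^2\lesssim\eta_T^2+|T|e_T^2, \tag{4.8}
$$

where $e_T^2:=\|u-u_\ell\|_{0,T}^2+\|y-y_\ell\|_{0,T}^2+|p-p_\ell|_{1,T}^2$ and $\sum_Te_T^2\lesssim e_\ell^2$. We conclude that

$$
e_\ell^2\lesssim\Phi_\ell\lesssim\eta_\ell^2+\operatorname{osc}_\ell^2 . \tag{4.9}
$$

The first inequality follows from (4.4) and Friedrichs' inequality. The second follows from $\varepsilon_\ell\le e_\ell$, (4.8) and (4.3).

Next we bound the estimator by what one refinement step gains. Let $\|Q_\ell S\|$ be the operator norm from $L^2(\Omega)$ to $H_0^1(\Omega)$, and set

$$
\delta_\ell:=\max\Big(\{\|Q_\ell S\|\}\cup\{|T|^{1/2}:T\in\mathcal M_\ell^T\}\Big).
$$

**Lemma 4.2.** *Under (3.3) and (R),*

$$
\eta_\ell^2\lesssim\varepsilon_\ell^2-\varepsilon_{\ell+1}^2+\sum_{T\in\mathcal M_\ell^T}\xi_T^2+\delta_\ell^2e_\ell^2 . \tag{4.10}
$$

*Proof.* For the element residuals, (3.3) and (4.8) give

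$$
\sum_{T\in\mathcal T_\ell}\eta_T^2\lesssim\sum_{T\in\mathcal M_\ell^T}\xi_T^2+\delta_\ell^2e_\ell^2 . \tag{4.11}
$$

Let $E$ be a marked edge and $\omega_E$ the union of its two triangles. Let $b_E$ be the quadratic edge bubble on $\omega_E$ with value $1$ at the midpoint of $E$, extended by zero, and let $\varphi_E\in V_{\ell+1}$ be its nodal interpolant. Then $\varphi_E\in H_0^1(\omega_E)$. Since $0\le b_E\le1$ and $|\nabla b_E|\lesssim h_E^{-1}$, shape regularity gives $\|\varphi_E\|_0\lesssim h_E$ and $|\varphi_E|_1\lesssim1$. On $E$ the function $\varphi_E$ is concave, and by (R) it equals $1$ at the midpoint. Thus $\int_E\varphi_E\,ds\ge h_E/2$.

For $g\in L^2(\Omega)$, the jump $[\partial_nS_\ell g]$ is constant on $E$. Integration by parts and the identity $S_\ell=S_{\ell+1}-Q_\ell S$ yield

$$
\begin{aligned}
h_E^{1/2}\|[\partial_nS_\ell g]\|_{0,E}&\le2|a(S_\ell g,\varphi_E)|=2\big|(g,\varphi_E)_0-a(Q_\ell Sg,\varphi_E)\big|\\
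&\lesssim h_E\|g\|_{0,\omega_E}+|Q_\ell Sg|_{1,\omega_E}.
\end{aligned}
$$

Apply this to $g=f+u_\ell$ and $g=y^d-y_\ell$, for which $Sg=y-S(u-u_\ell)$ and $Sg=p+S(y-y_\ell)$, respectively. Each triangle lies in at most three patches $\omega_E$. Squaring, summing over the marked edges and using (3.3), we obtain

$$
\sum_{E\in\mathcal E_\ell}\eta_E^2\lesssim\sum_{T\in\mathcal T_\ell}\eta_T^2+|Q_\ell y|_1^2+|Q_\ell p|_1^2+\delta_\ell^2e_\ell^2 .
$$

By (2.3), $|Q_\ell y|_1^2+|Q_\ell p|_1^2=\varepsilon_\ell^2-\varepsilon_{\ell+1}^2$. Together with (4.11), this proves (4.10). ∎

## 5. The convergence theorem

It remains to show that $\delta_\ell$ is rarely large.

**Lemma 5.1.** *Assume (R). For every $t>0$ there is a number $N$, depending only on $\Omega$ and $t$, such that $\delta_\ell>t$ for at most $N$ indices $\ell$.*

*Proof.* Summing (3.4) with $w=1$ gives $\sum_\ell\sum_{T\in\mathcal M_\ell^T}|T|^2\le2|\Omega|^2$. Hence at most $2|\Omega|^2t^{-4}$ steps mark an element with $|T|^{1/2}>t$.

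The operator $S$ is the adjoint of the embedding $H_0^1(\Omega)\subset L^2(\Omega)$, so it is compact by Rellich's theorem. Cover the image under $S$ of the unit ball by finitely many balls of radius $t/2$ in $H_0^1(\Omega)$, with centers $v_1,\dots,v_n$. If $\|Q_\ell S\|>t$, then $|Q_\ell v_j|_1>t/2$ for some $j$. Since $\sum_\ell|Q_\ell v_j|_1^2\le|v_j|_1^2$ by (2.3), this happens for at most $4t^{-2}\sum_j|v_j|_1^2$ indices $\ell$. ∎

**Theorem 5.2.** *Let the triangulations be nested and uniformly shape regular, and assume (3.3), (R) and (O). Then there are $C>0$ and $0<\rho<1$, depending only on $\Omega,\alpha,\Theta_1,\Theta_2,\rho_2$ and the shape regularity, such that*

$$
e_{\ell+k}^2\le C\rho^k\,\Phi_\ell\qquad\text{for all }\ell,k\ge0. \tag{5.1}
$$

*In particular, (1.4) holds with a constant $\Lambda$ that depends only on these quantities and on the data $f,y^d,\psi$.*

*Proof.* By (3.4) with $w=w_*$ and by (O),

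$$
\Phi_\ell-\Phi_{\ell+1}\ge\varepsilon_\ell^2-\varepsilon_{\ell+1}^2+\frac12\sum_{T\in\mathcal M_\ell^T}\xi_T^2+(1-\rho_2)\operatorname{osc}_\ell^2\ge0 .
$$

Combining this with (4.9) and Lemma 4.2, we find a constant $C_0\ge1$ such that

$$
\Phi_\ell\le C_0\big(\Phi_\ell-\Phi_{\ell+1}+\delta_\ell^2\Phi_\ell\big).
$$

If $\delta_\ell^2\le1/(2C_0)$, it follows that $\Phi_{\ell+1}\le\rho\,\Phi_\ell$ with $\rho:=1-1/(2C_0)$. By Lemma 5.1 there are at most $N$ other indices, and for these we still have $\Phi_{\ell+1}\le\Phi_\ell$. Hence $\Phi_{\ell+k}\le\rho^{k-N}\Phi_\ell$, and (4.9) gives (5.1).

Finally, $\sum_ke_k^2\le C\Phi_0/(1-\rho)$, and
$$\Phi_0\lesssim|y|_1^2+|p|_1^2+\|u\|_0^2+\|f\|_0^2+\|y^d\|_0^2+|\psi|_1^2 .$$
The right-hand side is determined by the data. ∎

**Remark 5.3.** Theorem 5.2 contains Theorem 5.3 and Corollary 5.4 of [9], whose constant also involves $\rho_2$. The regularity assumption (2.10), the reduction assumption (5.15) on $\mu_\ell(p)$, and the interior node property of that paper have not been used. Moreover, only the $\psi$-part of $\operatorname{osc}_\ell$ was needed in Lemma 4.1. The proof therefore also works with $\operatorname{osc}_\ell$ replaced by this part in (O) and (4.1). For constant $\psi$, no assumption on the oscillations remains.

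## 6. Error reduction

We now express the reduction in terms of $e_\ell$ itself. For the one-step result we use one of the following conditions, with $j=0$ or $j=1$.

**(I$_j$)** For every marked element $T$ and every polynomial $q$ of degree at most $j$, there is $\varphi\in V_{\ell+1}\cap H_0^1(T)$ with $|\varphi|_1\le1$ and $h_T\|q\|_{0,T}\le C_I\,(q,\varphi)_{0,T}$.

Constants in estimates that use (I$_j$) may depend on the fixed number $C_I$. Condition (I$_0$) is the interior node property in the form used in [9, (4.5), (4.6)]. Condition (I$_1$) holds, for instance, if $\mathcal T_{\ell+1}$ refines the subdivision of $T$ into 16 congruent triangles. That subdivision has three non-collinear interior nodes $x_i$, whose hat functions satisfy $(q,\varphi_i)_{0,T}=q(x_i)\int_T\varphi_i\,dx$ for affine $q$.

**Lemma 6.1.** *For $T\in\mathcal T_\ell$, $g\in L^2(\Omega)$ and affine $q$,*

$$
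h_T\|g\|_{0,T}\lesssim|Sg-R_\ell Sg|_{1,T}+h_T\|g-q\|_{0,T}. \tag{6.1}
$$

*If $T$ is marked, (I$_j$) holds and $q$ has degree at most $j$, then the first term on the right can be replaced by $|Q_\ell Sg|_{1,T}$.*

*Proof.* Let $\varphi\in H_0^1(T)$ satisfy $|\varphi|_1\le1$ and $h_T\|q\|_{0,T}\lesssim(q,\varphi)_{0,T}$. By scaling, a multiple of $q$ times the cubic bubble on $T$ has these properties. Since $\|\varphi\|_0\lesssim h_T$,
$$h_T\|g\|_{0,T}\lesssim|(g,\varphi)_0|+h_T\|g-q\|_{0,T}.$$
As $R_\ell Sg$ is affine on $T$, we have $(g,\varphi)_0=a(Sg-R_\ell Sg,\varphi)$. Under (I$_j$) we may take $\varphi\in V_{\ell+1}$, and then this equals $a(Q_\ell Sg,\varphi)$. ∎

**Theorem 6.2.** *Under the assumptions of Theorem 5.2, and with the same $\rho$,*

$$
e_{\ell+k}^2\lesssim\rho^k\big(e_\ell^2+\operatorname{osc}_\ell^2\big)\qquad\text{for all }\ell,k\ge0 .
$$

*Proof.* By (5.1) it suffices to show $\sum_T\xi_T^2\lesssim e_\ell^2+\operatorname{osc}_\ell^2$. For the first two parts of $w_*$, apply (6.1) to the pairs

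$$
(g,q)=(f+u,\ M_\ell f+u_\ell),\qquad(g,q)=(y^d-y,\ M_\ell y^d-y_\ell), \tag{6.2}
$$

for which $Sg=y$ and $Sg=p$. For the third part, (2.4) and (4.6) give $\mu_\ell(p)\lesssim|p-p_\ell|_1+\|p_\ell-M_\ell p_\ell\|_0\lesssim e_\ell$. ∎

Thus a fixed number of steps reduces the error by a fixed factor, up to oscillations, from any level onward. For a single step we have the following asymptotic result.

**Theorem 6.3.** *In addition to the assumptions of Theorem 5.2, let (I$_0$) hold, and put $\nu_\ell^2:=\sum_{T\in\mathcal M_\ell^T}h_T^4|y|_{1,T}^2$. Then there are $\rho_1<1$ and $\Lambda_1>0$, depending only on $C_I$ and the quantities that determine $\rho$, and an index $\ell^*$, which may depend on the data and the mesh sequence, such that*

$$
e_{\ell+1}^2\le\rho_1e_\ell^2+\Lambda_1\big(\operatorname{osc}_\ell^2+\mu_\ell^2(p)+\nu_\ell^2\big),\qquad\ell\ge\ell^*. \tag{6.3}
$$

*Under (I$_1$), the term $\nu_\ell^2$ can be omitted.*

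*Proof.* Let $\tau_\ell^2$ be the bracket in (6.3), without $\nu_\ell^2$ in the case (I$_1$). On marked elements, apply the second part of Lemma 6.1 to the pairs (6.2). If only (I$_0$) holds, use $q=M_\ell(y^d-y)$ in the second pair instead, which produces $\nu_\ell$ by (2.4). Since $h_T\lesssim\delta_\ell$ on marked elements, (2.3) gives

$$
\sum_{T\in\mathcal M_\ell^T}\xi_T^2\lesssim\varepsilon_\ell^2-\varepsilon_{\ell+1}^2+\delta_\ell^2e_\ell^2+\tau_\ell^2 .
$$

By (4.3) and (4.10), there is then $C_1\ge1$ with $e_\ell^2\le C_1(\varepsilon_\ell^2-\varepsilon_{\ell+1}^2+\delta_\ell^2e_\ell^2+\tau_\ell^2)$. We have $\varepsilon_\ell\le e_\ell$, and $\delta_\ell\to0$ by Lemma 5.1. Hence, for large $\ell$,

$$
\varepsilon_{\ell+1}^2\le\Big(1-\frac1{2C_1}\Big)e_\ell^2+\tau_\ell^2 . \tag{6.4}
$$

To pass from $\varepsilon_{\ell+1}$ to $e_{\ell+1}$, we use an argument from [7]. By Theorem 5.2, $y$ lies in the closure of $\bigcup_\ell V_\ell$. The functions $(y-R_\ell y)/|y-R_\ell y|_1$, read as zero if $y=R_\ell y$, lie in this closure and are orthogonal to $V_\ell$. They therefore tend to zero weakly in $H_0^1(\Omega)$, and hence strongly in $L^2(\Omega)$. The same holds for $p$. Now (4.4), (O) and $\mu_{\ell+1}(p)\le\mu_\ell(p)$ give
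$$e_{\ell+1}^2\le(1+o(1))\,\varepsilon_{\ell+1}^2+C\tau_\ell^2 .$$
With (6.4), this proves (6.3) for $\rho_1=1-1/(4C_1)$. ∎

**Remark 6.4.** Under (I$_1$), estimate (6.3) gives the first row of the matrix inequality in [9, Theorem 6.4], with unit weights in the norm; the other rows are hypotheses there. It does so without strict complementarity, non-degeneracy or marking of the free boundary.

Under (I$_0$) alone, we neither prove nor disprove the inequality without $\nu_\ell$. Its derivation in [9] uses the local bound [9, (4.3)],

$$
h_T^2\|y^d-y_\ell\|_{0,T}^2\lesssim|p_\ell-p_{\ell+1}|_{1,T}^2+|y_\ell-y_{\ell+1}|_{1,T}^2+h_T^2\|y^d-M_\ell y^d\|_{0,T}^2 ,
$$

which can fail if $T$ receives exactly one interior node. To see this, let $v\in V_\ell$ be non-constant on $T$, let $\psi=1$, and choose $f$ with $S_{\ell+1}f=v$. On $T$, let $y^d$ be the constant that makes $y^d-v$ orthogonal in $L^2$ to the basis function of the interior node. Outside $T$, choose $y^d$ so that $y^d-v$ is orthogonal to the other basis functions of $V_{\ell+1}$. This is possible because their restrictions to $\Omega\setminus T$ are linearly independent. Then $(v,0,0,0)$ solves (2.1) on both levels, so the right-hand side above vanishes while the left-hand side is positive. Theorems 5.2 and 6.2 use no such bound.

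## References

[1] R. Becker and S. Mao, *Quasi-optimality of an adaptive finite element method for an optimal control problem.* Comput. Methods Appl. Math. **11** (2011), 107–128.

[2] A. Bespalov, A. Haberl, and D. Praetorius, *Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems.* Comput. Methods Appl. Mech. Engrg. **317** (2017), 318–340.

[3] C. Carstensen, M. Feischl, M. Page, and D. Praetorius, *Axioms of adaptivity.* Comput. Math. Appl. **67** (2014), 1195–1253.

[4] J.M. Cascón, C. Kreuzer, R.H. Nochetto, and K.G. Siebert, *Quasi-optimal convergence rate for an adaptive finite element method.* SIAM J. Numer. Anal. **46** (2008), 2524–2550.

[5] W. Dörfler, *A convergent adaptive algorithm for Poisson's equation.* SIAM J. Numer. Anal. **33** (1996), 1106–1124.

[6] M. Feischl, *Inf-sup stability implies quasi-orthogonality.* Math. Comp. **91** (2022), 2059–2094.

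[7] M. Feischl, T. Führer, and D. Praetorius, *Adaptive FEM with optimal convergence rates for a certain class of nonsymmetric and possibly nonlinear problems.* SIAM J. Numer. Anal. **52** (2014), 601–625.

[8] M. Feischl and D. Niederkofler, *Quasi-orthogonality is a geometric property.* arXiv:2611.25919 (2026).

[9] A. Gaevskaya, R.H.W. Hoppe, Y. Iliash, and M. Kieweg, *Convergence analysis of an adaptive finite element method for distributed control problems with control constraints.* In: Control of Coupled Partial Differential Equations, Internat. Ser. Numer. Math. **155**, Birkhäuser, Basel, 2007, 47–68.

[10] T. Gantumur, *Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods.* arXiv:2609.16265 (2026).

[11] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *Quasi-best approximation in optimization with PDE constraints.* Inverse Problems **36** (2020), 014004.

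[12] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: convergence and optimality.* Numer. Math. **135** (2017), 1121–1170.

[13] M. Hintermüller, R.H.W. Hoppe, Y. Iliash, and M. Kieweg, *An a posteriori error analysis of adaptive finite element methods for distributed elliptic control problems with control constraints.* ESAIM Control Optim. Calc. Var. **14** (2008), 540–560.

[14] K. Kohls, C. Kreuzer, A. Rösch, and K.G. Siebert, *Convergence of adaptive finite elements for optimal control problems with control constraints.* North-West. Eur. J. Math. **4** (2018), 155–184.

[15] K. Kohls, A. Rösch, and K.G. Siebert, *A posteriori error analysis of optimal control problems with control constraints.* SIAM J. Control Optim. **52** (2014), 1832–1861.

[16] J.L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations.* Springer, Berlin, 1971.

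[17] P. Morin, R.H. Nochetto, and K.G. Siebert, *Data oscillation and convergence of adaptive FEM.* SIAM J. Numer. Anal. **38** (2000), 466–488.

[18] R. Verfürth, *A Review of A Posteriori Error Estimation and Adaptive Mesh-Refinement Techniques.* Wiley-Teubner, Chichester, Stuttgart, 1996.
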